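# Learning from pairwise comparisons: what does a random assignment buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bradley–Terry–Luce and Thurstone models turn pairwise comparisons into one score per item. The pairs are often dictated by a fixed graph, while the experimenter remains free to place the items on its vertices at random. Existing guarantees for these models ignore this freedom, and the optimal error under a random assignment has been left open. We show that, on every graph, the minimax squared error is of order $\sum_{l\ge2}(B^{-2}+\lambda_l)^{-1}$, where $B$ bounds the scores and the $\lambda_l$ are the Laplacian eigenvalues. There is no logarithmic factor, and the graph need not be connected. For the Bradley–Terry–Luce model we also obtain the exact asymptotic constant, and we approach it in polynomial time.

## 1 INTRODUCTION

By early 2024, the Chatbot Arena platform had collected more than 240,000 pairwise votes to score language models (Chiang et al., 2024). In many other applications only a small share of the pairs can be compared. For example, the league phase of the UEFA Champions League ranks 36 clubs from 144 matches, out of 630 possible pairings.

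The compared pairs form the *comparison graph*. It is often imposed by a tournament format or by the layout of an experiment. Given the graph, there are two ways to place the items on it: the assignment may be arbitrary, or it may be drawn uniformly at random.

For parametric models, such as Bradley–Terry–Luce (BTL) and Thurstone, the theory has concentrated on the first case. Pananjady et al. (2020) introduced the second case, under the name *average-case design*, and studied it for permutation-based models. These two lines of work show that

1. under an arbitrary assignment, the error of parametric models depends strongly on how well the graph is connected;
2. under a random assignment, permutation-based models can be estimated on many graphs where this is otherwise impossible.

Pananjady et al. remark that the parametric bounds "*are not sharp in general*", and that the distinction between the two designs "*may also be worth studying for other ranking models*". To our knowledge, the optimal error of parametric models under a random assignment has remained unknown.

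In this paper we determine it. In particular,

1. we find the minimax squared error on every multigraph up to constants, and the minimax entrywise error up to logarithms;
2. for the BTL model, we find the exact leading constant whenever each score can be estimated to inverse polylogarithmic accuracy;
3. we show that, if no pair is compared twice, the rate depends only on the degrees.

Section 2 states the problem and reviews earlier bounds. The results are in Sect. 3, and Sect. 4 evaluates them on common graphs. Section 5 concludes. Proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

There are $n\ge2$ items with unknown scores $\theta\in[-B,B]^n$. The comparison graph has vertices $1,\dots,n$ and a multiset $\mathcal E$ of edges, without loops. Each edge stands for one comparison. Let $\chi_i$ be the $i$-th basis vector, and let $a_e=\chi_i-\chi_j$ for $e=(i,j)$. The Laplacian $L=\sum_e a_ea_e^\top$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$.

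A uniformly random permutation $\pi$ assigns the items to the vertices, so vertex $i$ has score $w_i=\theta_{\pi(i)}$. We observe $\pi$ and the conditionally independent outcomes
$$Y_e\sim\mathrm{Bernoulli}\big(F(a_e^\top w)\big),\qquad e\in\mathcal E .$$
The link $F$ is known. It is the logistic function in the BTL model and the normal distribution function in the Thurstone model.

Only score differences matter, so the target is $Pw$, where $P=I-\mathbf 1\mathbf 1^\top/n$. The minimax risks are
$$\mathcal R=\inf_{\check w}\sup_{\theta}\mathbb E\|\check w-Pw\|^2,\qquad \mathcal R_\infty=\inf_{\check w}\sup_{\theta}\mathbb E\|\check w-Pw\|_\infty^2 .$$
The expectation is over both the assignment and the outcomes. The scores themselves are arbitrary.

For an arbitrary assignment and bounded $B$, Shah et al. (2016) prove that maximum likelihood has squared error
$$O(n/\lambda_2). \tag{1}$$
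Bounds of the same kind appear in (Hajek et al., 2014; Negahban et al., 2017). The Cramér–Rao bound suggests the smaller value $\sum_{l\ge2}1/\lambda_l$. Hendrickx et al. (2020) reach this rate when every edge is repeated sufficiently many times.

Entrywise bounds on general graphs are given by Li et al. (2022), Chen (2023) and Han et al. (2026), under conditions on the connectivity or on the number of repetitions. Gao et al. (2023) obtain the exact leading constant on Erdős–Rényi graphs. Alsan et al. (2018) give Bayesian lower bounds.

All these upper bounds need a connected graph, and they diverge as its bottlenecks tighten. They do not tell how much of this loss survives a random assignment.

## 3 ANALYSIS

A random assignment makes any large group of vertices representative of the whole population. Two groups can then be aligned even if they are never compared. The analysis below measures this information and combines it with the information in the comparisons.

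We make the following assumptions:

- **A1** $0<B\le B_0$ for a constant $B_0$;
- **A2** on $[-2B_0,2B_0]$, the link is $C^3$ and satisfies $0<F<1$ and $F'>0$.

Both the BTL and the Thurstone link satisfy A2. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $F$ and $B_0$. The data do not depend on the values of $F$ outside $[-2B_0,2B_0]$. We redefine $F$ there, so that it is $C^3$ on $\mathbb R$, its first three derivatives are bounded, and $\inf F'>0$.

Let $\tau=B^{-2}$, $H=\tau I+L$ and $G=PH^{-1}$. The graph enters our bounds through
$$T=\operatorname{tr}G=\sum_{l=2}^n\frac1{B^{-2}+\lambda_l},\qquad \eta=\max_i G_{ii}.$$
Let $S=\sum_eY_ea_e$ and $\Gamma(x)=\sum_eF(a_e^\top x)a_e$. Our first estimator is the solution $\tilde w$ of
$$\Gamma(\tilde w)+\tau\tilde w=S. \tag{2}$$
This is the optimality condition of a smooth, strongly convex program. For the BTL model it is ridge-regularized maximum likelihood (see, e.g., Chen et al., 2019), with the tails of the loss modified.

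**Proposition 3.1.** *Under A1–A2, every comparison graph satisfies*
$$c\,T\le\mathcal R\le C\,T,$$
*and $\tilde w$ attains the upper bound.*

The proof is in Appendix C. When no pair is repeated, the spectrum can be replaced by the degrees $d_i$.

**Corollary 3.2.** *Under A1–A2, every simple graph has $G_{ii}\asymp(B^{-2}+d_i)^{-1}$. Hence*
$$\mathcal R\asymp\sum_{i=1}^n\frac1{B^{-2}+d_i}.$$

The same estimator is nearly optimal for the worst item.

**Proposition 3.3.** *Under A1–A2, if $\eta\log n\le1$, then $c\,\eta\le\mathcal R_\infty\le C\,\eta\log^3n$, and $\tilde w$ attains the upper bound.*

Two effects explain why no connectivity condition is needed.

**The assignment.** The squared bias caused by the ridge is controlled by $\tau\,w^\top Gw$. An adversary could align $w$ with the second eigenvector. A random assignment instead gives each nontrivial eigenvector the same expected share of $\|Pw\|^2$. Neglia et al. (2020) used this spreading over eigenspaces in consensus-based optimization.

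**The nonlinearity.** We insert the solution of the linearized problem into (2) and bound the residual. Its squared size is of order $\sum_e(a_e^\top Ga_e)^2$, which is at most $2T$ on every graph. The ridge turns a small residual into a small error.

We now turn to the leading constant, under one more assumption:

- **A3** the link is logistic, $B=B_0$ is fixed, and $n\to\infty$ with $\eta\log^3n\to0$.

On simple graphs, the last condition says that the minimum degree grows faster than $\log^3 n$.

For a law $\mu$ with an absolutely continuous density $p$ on $\mathbb R$, let $J(\mu)=\int p'^2/p$ be its Fisher information. Let $\mathcal M$ be the set of laws on $[-B,B]$ with finite Fisher information. Define
$$L_x=\sum_eF'(a_e^\top x)\,a_ea_e^\top,\qquad M(t,x)=(tI+L_x)^{-1},\qquad T_\mu=\mathbb E\operatorname{tr}\big[PM(J(\mu),x)\big],$$
where in the last expression $x$ has independent entries with law $\mu$. We also need
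$$\kappa(t,x)=\nabla_x\log\det(tI+L_x)=\sum_eF''(a_e^\top x)\,\big(a_e^\top M(t,x)a_e\big)\,a_e .$$

The second estimator has a bandwidth $0<h\le\min\{B,1/B\}$. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ be the first $m$ functions of the trigonometric system of period $8B$. The integer $m$ depends only on $B$ and $h$ (Appendix D.3). Functions of one variable act on vectors entrywise.

1. Draw independent $\xi_i$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, and set $\tilde y=\tilde w+h\xi$.
2. Compute $\hat A=\frac1n\sum_i\varphi(\tilde y_i)\varphi(\tilde y_i)^\top$ and $\hat\gamma=\frac1n\sum_i\varphi'(\tilde y_i)$. Set
$$\hat\beta=(\hat A+I/m)^{-1}\hat\gamma,\qquad\hat\psi=\hat\beta^\top\varphi,\qquad\hat J=\max\{\tau,\hat\beta^\top\hat\gamma\}.$$
3. Return the solution $\hat w_h$ of
$$\Gamma(\hat w_h)+\hat J(\hat w_h-\tilde w)=S-P\hat\psi(\tilde y)-\tfrac12\kappa(\hat J,\tilde w). \tag{3}$$

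Equation (3) is again the optimality condition of a strongly convex program.

**Proposition 3.4.** *Under A1–A3,*
$$\mathcal R=(1+o(1))\sup_{\mu\in\mathcal M}T_\mu,\qquad \sup_\theta\mathbb E\|\hat w_h-Pw\|^2\le(1+Ch+o(1))\,\mathcal R .$$
*Moreover, for each fixed $\mu\in\mathcal M$:*

*(a) if the empirical law of $\theta$ converges weakly to $\mu$, then*
$$\limsup_{h\to0}\ \limsup_{n\to\infty}\ \mathbb E\|\hat w_h-Pw\|^2/T_\mu\le1;$$

*(b) if the scores are drawn independently from $\mu$, then every estimator, even one that knows $\mu$, has mean squared error at least $(1-o(1))T_\mu$.*

The proof is in Appendix D. The two new quantities have the following roles.

**$J(\mu)$.** A group of items that is weakly tied to the rest must be positioned by matching its scores to the overall distribution. This is a location problem, with information $J(\mu)$ per item. As in classical adaptive estimation (Stone, 1975; Bickel, 1982), not knowing $\mu$ costs nothing to first order. Step 2 estimates $-p'/p$ by score matching (Cox, 1985; Hyvärinen, 2005).

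**$\kappa$.** Our bound on the second-order terms has the same order as $T$, so it does not suffice for an exact constant. The last term in (3) corrects for them. Log-determinant corrections of this type are familiar from the Laplace approximation (Tierney and Kadane, 1986) and from bias reduction (Firth, 1993).

## 4 EXAMPLES

Table 1 compares the two designs for $B=1$. In a ring lattice, each vertex of a cycle is joined to its $d$ closest vertices, with $d$ even. Its nonzero eigenvalues are of order $d\min\{1,(ld/n)^2\}$ for $1\le l\le n/2$, each occurring at most twice in this enumeration.

| Graph | Arbitrary assignment | Random assignment |
|---|---|---|
| Complete graph | $1$ | $1$ |
| Two equal cliques joined by one edge | $n$ | $1$ |
| Ring lattice of degree $d\le n^{1/3}$ | $n$ | $n/d$ |
| Cycle with $k\le n$ comparisons per edge | $n$ | $n/\sqrt k$ |

*Table 1: Order of the minimax squared error. An error of order $n$ is achieved without any data.*

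The last column follows from Proposition 3.1 and Corollary 3.2, and the first row also uses (1). In the other rows there is a vector $x\in[-1,1]^n$ with $\|Px\|^2\asymp n$ and $x^\top Lx\le C$. For the cliques it is the sign of the clique, and otherwise $x_i=\cos(2\pi i/n)$. Le Cam's two-point argument, applied to $\pm cx$, gives the entries $n$.

All simple $d$-regular graphs have the same rate. They can still differ in the leading constant. With $W,W'$ independent of law $\mu$, let
$$\sigma^2(\mu)=\mathbb E\,\frac1{\mathbb E[F'(W-W')\mid W]},\qquad N=\#\{l\ge2:\lambda_l\le\sqrt d\}.$$

**Corollary 4.1.** *Under A1–A3, for simple $d$-regular graphs and fixed $\mu\in\mathcal M$,*
$$\frac nd\big(\sigma^2(\mu)-o(1)\big)\le T_\mu\le\frac nd\big(\sigma^2(\mu)+o(1)\big)+\frac N{J(\mu)},\qquad N\le(1+o(1))\frac nd .$$
*For ring lattices, $dT_\mu/n\to\sigma^2(\mu)$. For a growing number of disjoint cliques, $dT_\mu/n\to\sigma^2(\mu)+1/J(\mu)$.*

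The proof is in Appendix E. The value $\sigma^2(\mu)$ is the constant that Gao et al. (2023) find on Erdős–Rényi graphs. A ring lattice is therefore as good as a random graph, including the constant. Disjoint cliques are the worst simple regular design.

## 5 CONCLUSIONS

We have determined the minimax error of parametric comparison models under a random assignment. The assignment acts as if $B^{-2}$ were added to every Laplacian eigenvalue. In the exact asymptotics for the BTL model, this shift becomes the Fisher information of the score distribution.

Some limits remain. Our constants depend on the range $B_0$. The entrywise bounds differ by a factor $\log^3n$, and the exact constant requires A3. We make no general claim about arbitrary assignments.

## A Notation and linear algebra

We write $\|x\|_A^2=x^\top Ax$, $\ell_i=P\chi_i$ and $R_e=a_e^\top Ga_e$. By A1, $\tau\ge c$. Hence $\|x\|_G\le C\|x\|$, $\|x\|\le C\|x\|_H$ and $\eta\le C$.

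For a random variable $Z$, the notation $Z\lesssim t$ means that $(\mathbb E|Z|^q)^{1/q}\le C_q\,t$ for every $q\ge1$. Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities.

We call $\bar H=tI+\sum_ec_ea_ea_e^\top$ *admissible* if $t\ge\tau$ and every $c_e\ge\inf F'$. By the mean value theorem, for all $x,x'$ and $t\ge\tau$ there is an admissible $\bar H$ with
$$\Gamma(x)+tx-\Gamma(x')-tx'=\bar H(x-x'). \tag{4}$$
An admissible matrix commutes with $P$ and dominates $cH$. Its inverse $M$ therefore satisfies
$$PM\preceq CG,\qquad MLM\preceq CPM,\qquad \|MPx\|_H\le C\|x\|_G . \tag{5}$$
Since $G^{1/2}LG^{1/2}\preceq I$, any coefficients $r_e$ satisfy
$$\Big\|\sum_er_ea_e\Big\|_G^2\le\sum_er_e^2 . \tag{6}$$
Finally, for every vertex set $U$,
$$R_e\le4\eta,\qquad\sum_eR_e^2\le2T,\qquad\sum_{e\subseteq U}R_e\le|U| . \tag{7}$$
The first bound is the triangle inequality. For the second, $R_e^2\le\|a_e\|^2\|Ga_e\|^2$, and these terms sum to $2\operatorname{tr}(GLG)\le2T$. For the third, let $L_U$ be the Laplacian of the edges inside $U$. The sum equals $\operatorname{tr}(H^{-1}L_U)$, where $0\preceq L_U\preceq H$ and $L_U$ has rank at most $|U|$.

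## B Preliminary results

**Lemma B.1.** *Let $y\in\mathbb R^n$ be an exchangeable random vector.*

*(a) For every fixed $A\succeq0$, $\mathbb E\|Py\|_A^2\le2\,\mathbb E[y_1^2]\operatorname{tr}A$.*

*(b) If $\|y\|_\infty\le1$, then $\|y\|_G\lesssim\sqrt T$ and $\|H^{-1/2}\operatorname{diag}(Py)H^{-1/2}\|\lesssim\sqrt{\eta\log n/\tau}$.*

*Proof.* Let $x=Py$. The matrix $\mathbb Exx^\top$ is invariant under permutations and annihilates $\mathbf 1$. It thus equals $P\,\mathbb E\|x\|^2/(n-1)$, which gives (a).

For (b), pair the indices uniformly at random, leaving one unpaired if $n$ is odd. Let $x'$ be $x$ with the entries of each pair swapped. Then $\mathbb E[x-x'\mid x]$ equals $x$ for odd $n$ and $\frac n{n-1}x$ for even $n$. By Jensen's inequality, it suffices to prove both bounds for $x-x'$. By exchangeability, this vector has the law of
$$\sum_{\text{pairs }\{i,j\}}\varepsilon_{ij}(x_i-x_j)(\chi_i-\chi_j),$$
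with independent uniform signs $\varepsilon_{ij}$. We condition on $x$ and the pairs. Since $\sum(\chi_i-\chi_j)(\chi_i-\chi_j)^\top\preceq2P$, the Khintchine–Kahane inequality gives the first bound.

For the second, we use Theorem 4.1 of Tropp (2012). For fixed symmetric $n\times n$ matrices $A_k$ with $v=\|\sum_kA_k^2\|$, it states that
$$\Pr\Big(\Big\|\sum_k\varepsilon_kA_k\Big\|\ge t\Big)\le2n\,e^{-t^2/(2v)} .$$
Put $f_\pm=H^{-1/2}(\chi_i\pm\chi_j)$. The pair $\{i,j\}$ contributes the matrix $\frac12(x_i-x_j)(f_+f_-^\top+f_-f_+^\top)$, whose square is at most
$$2\|f_-\|^2f_+f_+^\top+2\|f_+\|^2f_-f_-^\top .$$
Here $\|f_-\|^2\le4\eta$ and $\|f_+\|^2\le4\eta+4/(n\tau)$. Summing over the pairs, $\sum f_+f_+^\top\preceq2I/\tau$ and $\sum f_-f_-^\top\preceq2G$. As $\|G\|\le\min\{1/\tau,n\eta\}$, we get $v\le C\eta/\tau$. ∎

Next we bound the noise $z=S-\Gamma(w)=\sum_e\zeta_ea_e$. Given $w$, the $\zeta_e$ are independent, centered, and bounded by $1$. Fix $t\ge\tau$ and let $u=M(t,w)z$. By Hoeffding's lemma and (5), each $x^\top u$ is conditionally sub-Gaussian with variance proxy $C\|x\|_G^2$. There are at most $n^2$ distinct vectors $a_e$, so
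$$|a_e^\top u|\lesssim\sqrt{R_e},\qquad\max_e\frac{(a_e^\top u)^2}{R_e}\lesssim\log n,\qquad\|u\|\lesssim\sqrt T,\qquad\|u\|_\infty\lesssim\sqrt{\eta\log n}. \tag{8}$$

The following lemma allows arbitrary dependence between the matrix and the vector to which it is applied.

**Lemma B.2.** *Let $u$ be as above. Let $y$ be exchangeable with $\|y\|_\infty\le C\sqrt\tau$, and let $|r_e|\le C((a_e^\top u)^2+R_e)$. For any random admissible $\bar H$, the vector*
$$b=\bar H^{-1}\Big(Py+\sum_er_ea_e\Big)$$
*satisfies $\|b\|_H\lesssim\sqrt{\tau T}$. If $\eta\log n\le1$, then also $\|b\|_\infty\lesssim\sqrt{\eta\log^3n}$.*

*Proof.* By (5)–(8) and Lemma B.1,
$$\|b\|_H^2\le C\Big(\|y\|_G^2+\sum_er_e^2\Big)\lesssim\tau T+\sum_eR_e^2\le C\tau T .$$

For the second claim, fix a vertex $i$ and write $\bar H=\bar tI+\sum_ec_ea_ea_e^\top$. Let $g=\bar H^{-1}\chi_i$, so that $b_i=g^\top Py+\sum_er_ea_e^\top g$. By the maximum principle, $g$ is positive on the connected component of $i$ and zero elsewhere. Also, $\bar tg$ is a probability vector.

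We use a discrete form of the logarithmic energy estimate of Moser (1961). Multiplying $\bar Hg=\chi_i$ by $\log(\bar tg)$ and summing over the component gives
$$\sum_ec_e(a_e^\top g)(a_e^\top\log g)=\log(\bar tg_i)-\sum_j\bar tg_j\log(\bar tg_j)\le\log n .$$
Let $f=\sqrt g$. Since $(s-s')(\log s-\log s')\ge4(\sqrt s-\sqrt{s'})^2$ and $\tau\|f\|^2\le1$,
$$\|f\|_H^2\le C\log n. \tag{9}$$
It follows that
$$|g^\top Py|=|f^\top\operatorname{diag}(Py)f|\le C\log n\,\|H^{-1/2}\operatorname{diag}(Py)H^{-1/2}\| . \tag{10}$$

Let $g_e$ be the smaller value of $g$ at the endpoints of $e$. Then $|a_e^\top g|=(a_e^\top f)^2+2|a_e^\top f|\sqrt{g_e}$. Applying (7) to the level sets of $g$,
$$\sum_eR_eg_e=\int_0^\infty\sum_{e\subseteq\{g>s\}}R_e\,ds\le\sum_jg_j\le1/\tau .$$
By (7), (9) and the Cauchy–Schwarz inequality,
$$\sum_eR_e|a_e^\top g|\le C\eta\log n+C\sqrt{\eta\log n/\tau}\le C\sqrt{\eta\log n}. \tag{11}$$
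Bounds (10) and (11) hold for all $i$ simultaneously. We conclude with Lemma B.1(b) and $\max_e|r_e|/R_e\lesssim\log n$. ∎

## C Proofs of Propositions 3.1 and 3.3 and Corollary 3.2

### C.1 Upper bounds

Subtracting the mean of $\theta$ changes neither the data nor the target. So we may take $w=Pw$, with $\|w\|_\infty\le2B$. Let $u_0=M(\tau,w)z$. Taylor's theorem gives
$$\Gamma(w+u_0)+\tau(w+u_0)=S+\tau w+\sum_er_ea_e,\qquad|r_e|\le C(a_e^\top u_0)^2 .$$
By (2) and (4), for some admissible $\bar H$,
$$\tilde w-w=u_0+b_0,\qquad b_0=-\bar H^{-1}\Big(\tau w+\sum_er_ea_e\Big). \tag{12}$$
Lemma B.2 applies, because $\|\tau w\|_\infty\le2\sqrt\tau$. Together with (8) and $\|b_0\|\le\|b_0\|_H/\sqrt\tau$, it gives
$$\|b_0\|_H\lesssim\sqrt{\tau T},\qquad\|\tilde w-w\|\lesssim\sqrt T,\qquad\|\tilde w-w\|_\infty\lesssim\sqrt{\eta\log^3n}, \tag{13}$$
where the last bound assumes $\eta\log n\le1$.

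### C.2 Lower bounds

We use the van Trees argument. Draw the scores independently with density $B^{-1}\cos^2(\pi t/(2B))$ on $[-B,B]$. Its Fisher information is $\pi^2\tau$. Then $w$ has the same product law, and $(w,Y)$ is independent of $\pi$. It suffices to consider estimators that are functions of $Y$.

Let $\mathsf p(w,Y)$ be the joint density, $X=G\chi_i$, and $Z=X^\top\nabla_w\log\mathsf p$. Integration by parts gives
$$\mathbb E[(\check w_i-\ell_i^\top w)Z]=\ell_i^\top X=G_{ii}.$$
By A2, the Fisher information matrix of $Y$ is at most $CL$. So $\mathbb EZ^2\le C\|X\|_H^2=CG_{ii}$. The Cauchy–Schwarz inequality yields $\mathbb E(\check w_i-\ell_i^\top w)^2\ge cG_{ii}$. Summing over $i$ proves $\mathcal R\ge cT$, and maximizing proves $\mathcal R_\infty\ge c\eta$. ∎

### C.3 Simple graphs

By the Cauchy–Schwarz inequality,
$$\tfrac14\le\|\ell_i\|^4\le G_{ii}\|\ell_i\|_H^2\le G_{ii}(\tau+d_i).$$
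In the other direction, vertex $i$ has $d_i$ distinct neighbors, so every $x$ satisfies
$$\|x\|_H^2\ge\tau x_i^2+\sum_{j\sim i}\big(\tau x_j^2+(x_i-x_j)^2\big)\ge\Big(\tau+\frac{\tau d_i}{1+\tau}\Big)x_i^2 .$$
Hence $G_{ii}\le(H^{-1})_{ii}=\max_{x\ne0}x_i^2/\|x\|_H^2\le C/(\tau+d_i)$. ∎

## D Proof of Proposition 3.4

We use the definition of $T_\nu$ for any compactly supported law $\nu$ with finite Fisher information. It is invariant under shifts of $\nu$. We need four standard facts about such a law, with density $p$ (see Huber, 1981, Ch. 4).

- The function $\psi=-p'/p$ satisfies $\mathbb E\psi^2=J(\nu)$, and $\mathbb E[\psi f]=\mathbb Ef'$ for every $C^1$ function $f$.
- The Fisher information of a convolution is at most that of either factor.
- $J$ is lower semicontinuous under weak convergence.
- If the support has diameter at most $4B$, then $J(\nu)\ge\pi^2\tau/4>2\tau$. This is Wirtinger's inequality for $\sqrt p$.

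For a law $\mu$ on $[-B,B]$, let $\mu_h$ be the law of $W+h\xi_1$, with $W\sim\mu$. Let $\bar\mu_h\in\mathcal M$ be its image under multiplication by $B/(B+h)$. The law of $\xi_1$ has Fisher information $\pi^2$. Moving every coordinate of $x$ by $O(h)$ changes $L_x$ by a factor $1\pm Ch$ in the semidefinite order. Therefore
$$J(\bar\mu_h)\le C/h^2,\qquad T_{\mu_h}\le(1+Ch)T_{\bar\mu_h},\qquad T_\mu\le(1+Ch)T_{\bar\mu_h}, \tag{14}$$
where the last bound is for $\mu\in\mathcal M$.

### D.1 A variance identity

Fix $x$ and $t\ge\tau$. Let $M=M(t,x)$, $X=M\ell_i$, and
$$N_i=\sum_en_ea_ea_e^\top,\qquad n_e=F''(a_e^\top x)\,a_e^\top X .$$
Using $|n_en_{e'}|\le(n_e^2+n_{e'}^2)/2$, then (5) and (7),
$$\operatorname{tr}(MN_iMN_i)=\sum_{e,e'}n_en_{e'}(a_e^\top Ma_{e'})^2\le\sum_en_e^2\,a_e^\top MLMa_e\le C\eta G_{ii}. \tag{15}$$
As a function of $x$, the vector $X$ has Jacobian $-MN_i$. In particular,
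$$\operatorname{div}X=-X^\top\kappa(t,x). \tag{16}$$

**Lemma D.1.** *Let $\nu$ have Fisher information $J<\infty$ and support of diameter at most $4B$. Let $x$ have independent entries with law $\nu$. Put $M=M(J,x)$ and $q=M(P\psi(x)+\kappa(J,x))$. Then*
$$\big|\mathbb E\operatorname{tr}(ML_xM)+\mathbb E\|q\|^2-T_\nu\big|\le C(1+J)\sqrt\eta\,T .$$

*Proof.* Write $\psi_j=\psi(x_j)$ and $\partial_j^*f=\psi_jf-\partial_jf$. By (16), $q_i=\sum_j\partial_j^*X_j$, with $X=M\ell_i$. For $j\ne k$, two integrations by parts give
$$\mathbb E[\partial_j^*X_j\,\partial_k^*X_k]=\mathbb E[\partial_kX_j\,\partial_jX_k].$$
Expanding the terms with $j=k$ directly,
$$\mathbb Eq_i^2=\sum_j\mathbb E\big[\psi_j^2X_j^2-\psi_j\partial_j(X_j^2)\big]+\mathbb E\operatorname{tr}(MN_iMN_i).$$
Let $f_j=\|M\ell_j\|^2$. Summing over $i$ and using (15),
$$\mathbb E\|q\|^2=\sum_j\mathbb E\big[\psi_j^2f_j-\psi_j\partial_jf_j\big]+O(\eta T). \tag{17}$$

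We show that $f_j$ depends only weakly on $x_j$, on average over $j$. Put $\omega_j^2=\sum_{e\ni j}\|Ma_e\|^2$. By (5), $\sum_j\omega_j^2\le CT$. Change $x_j$ by $s$ to obtain $x'$, and let $M'=M(J,x')$. Only the edges at $j$ change weight, so
$$\|(M'-M)\ell_j\|=\|M(L_{x'}-L_x)M'\ell_j\|\le C|s|\sum_{e\ni j}\|Ma_e\|\,|a_e^\top M'\ell_j|\le C|s|\,\omega_j\sqrt{G_{jj}} .$$
Thus $|f_j(x')-f_j(x)|\le C|s|\,\omega_jG_{jj}$.

Let $O_j$ be the oscillation of $f_j$ as $x_j$ ranges over the support of $\nu$. Both $O_j$ and $|\partial_jf_j|$ are at most $C\omega_jG_{jj}$. Since $O_j$ is independent of $x_j$, we have $|\mathbb E[(\psi_j^2-J)f_j]|\le J\,\mathbb EO_j$. Also $|\mathbb E[\psi_j\partial_jf_j]|\le C\sqrt J\,G_{jj}(\mathbb E\omega_j^2)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\sum_jG_{jj}(\mathbb E\omega_j^2)^{1/2}\le\sqrt{\eta T}\sqrt{CT}.$$
So (17) equals $J\,\mathbb E\operatorname{tr}(PM^2)$ up to the stated error. Finally, $ML_xM+JPM^2=PM$. ∎

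### D.2 Lower bounds

We use the van Trees argument with a weight that depends on the parameter, as in (Gill and Levit, 1995). Draw the scores independently from $\mu\in\mathcal M$, and apply Lemma D.1 with $x=w$. Let $Z=Mz-q$.

For the logistic link, $\operatorname{Cov}(z\mid w)=L_w$ and $\nabla_w\log\mathsf p=z-\psi(w)$. The first identity and the lemma give
$$\mathbb E\|Z\|^2\le T_\mu+C(1+J(\mu))\sqrt\eta\,T.$$
The second identity and (16) give $Z_i=\operatorname{div}_w(\mathsf p\,M\ell_i)/\mathsf p$. Integrating by parts,
$$\mathbb E[(\check w-Pw)^\top Z]=\sum_i\mathbb E[\ell_i^\top M\ell_i]=T_\mu .$$
By the Cauchy–Schwarz inequality, every estimator satisfies
$$\mathbb E\|\check w-Pw\|^2\ge T_\mu-C(1+J(\mu))\sqrt\eta\,T. \tag{18}$$
For fixed $\mu$, the ratio $T_\mu/T$ is bounded away from zero. This proves part (b).

Now apply (18) to each $\bar\mu_h$ and use (14). This gives $\mathcal R\ge(1-Ch-o(1))\sup_{\mathcal M}T_\mu$ for every fixed $h$. Hence
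$$\mathcal R\ge(1-o(1))\sup_{\mu\in\mathcal M}T_\mu. \tag{19}$$

### D.3 Choice of $m$

Let $\mu$ be any law on $[-B,B]$, and let $\nu$ be $\mu_h$ shifted to have mean zero. Let $\psi$ and $J$ refer to $\nu$. Define
$$A=\mathbb E_\nu\varphi\varphi^\top,\quad\gamma=\mathbb E_\nu\varphi',\quad\beta=(A+I/m)^{-1}\gamma,\quad\psi_m=\beta^\top\varphi,\quad J_m=\beta^\top\gamma .$$
Since $\gamma=\mathbb E_\nu[\psi\varphi]$,
$$J-J_m=\min_{b\in\mathbb R^m}\big\{\mathbb E_\nu(\psi-b^\top\varphi)^2+\|b\|^2/m\big\},$$
and $\beta$ attains the minimum. The law $\nu$ is supported in $[-3B,3B]$, so our trigonometric polynomials are dense in $L^2(\nu)$. Thus $J-J_m$ decreases to zero as $m$ grows.

The quantity $J_m$ is weakly continuous in $\mu$, and so is $J$. To see the latter, let $p$ be the density of $\mu_h$. Under weak convergence of $\mu$, both $p$ and $p'$ converge pointwise. The Cauchy–Schwarz inequality gives $p'(t)^2/p(t)\le\pi^2h^{-3}\mu([t-h,t+h])$. The integrands $p'^2/p$ are therefore bounded. They also tend to zero at all but countably many points where the limiting density vanishes. Dominated convergence applies.

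The laws on $[-B,B]$ form a compact set. By Dini's theorem, we can choose $m=m(B,h)$ so that, for every $\mu$,
$$\mathbb E_\nu(\psi-\psi_m)^2\le J-J_m\le h^2. \tag{20}$$
Since $h^2\le\tau<J/2$, we also have $J_m>J/2>\tau$.

### D.4 Expansion of the estimator

Fix $h$. Consider a sequence of score vectors whose empirical laws converge weakly to some $\mu$, not necessarily in $\mathcal M$. Use the notation of Appendix D.3, and center the scores so that $w=Pw$. In this subsection only, constants may also depend on $h$ and $\mu$. We call a random variable *negligible* if its second moment is $o(T)$.

Let $y=w+h\xi$ and $\Delta=\tilde w-w$. By (13) and A3, $\|\Delta\|\lesssim\sqrt T$, and all moments of $\|\Delta\|_\infty$ tend to zero. The empirical law of $y$ converges to $\nu$ in probability. Hence $\hat\beta\to\beta$ and $\hat J\to J_m$ in probability. These variables are bounded, so they converge in all moments.

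**Lemma D.2.** *Let $M=M(J_m,w)$ and $\kappa=\kappa(J_m,w)$. Then*
$$\big\|\hat w_h-w-M(z-P\psi_m(y)-\kappa)\big\|$$
*is negligible.*

*Proof.* Put $u=Mz$ and
$$Q=\sum_eF''(a_e^\top w)\big[(a_e^\top u)^2-a_e^\top Ma_e\big]a_e,\qquad s=-M\big(P\psi_m(y)+\kappa+Q/2\big).$$
By Lemma B.2 and (8), $\|s\|_H\lesssim\sqrt T$, and all moments of $\|u\|_\infty+\|s\|_\infty$ tend to zero.

We insert $w+u+s$ into (3). Taylor's theorem gives
$$\Gamma(w+u+s)=\Gamma(w)+L_w(u+s)+\tfrac12(Q+\kappa)+\sum_e\rho_ea_e,$$
$$|\rho_e|\le C|a_e^\top u|^3+C|a_e^\top s|\,(\|u\|_\infty+\|s\|_\infty).$$
The left side of (3) minus its right side is therefore
$$\sum_e\rho_ea_e+(\hat J-J_m)(u+s-\Delta)+\tfrac12\big[\kappa(\hat J,\tilde w)-\kappa\big]+P\big[\hat\psi(\tilde y)-\psi_m(y)-J_m\Delta\big]. \tag{21}$$
We check that each of the four terms has negligible $G$-norm.

*First term.* This follows from (6), (8), the bounds on $s$, and $\sum_eR_e^3\le8\eta T$.

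*Second term.* We have $\|u+s-\Delta\|\lesssim\sqrt T$, and $\hat J\to J_m$ in all moments.

*Third term.* By the resolvent identity and (5), the coefficients of $a_e$ in the two vectors differ by at most $C(\|\Delta\|_\infty+|\hat J-J_m|)R_e$. Apply (6) and (7).

*Fourth term.* The bracket equals
$$\sum_{l=1}^m(\hat\beta_l-\beta_l)\big[\varphi_l(y)+\gamma_l\Delta\big]+\sum_{l=1}^m\hat\beta_l\big[\varphi_l(y+\Delta)-\varphi_l(y)-\gamma_l\Delta\big].$$
The first sum is handled by Lemma B.1(b). In the second, $\hat\beta$ is bounded. Fix $l$, let $\bar\gamma$ be the average entry of $\varphi_l'(y)$, and let $D=\operatorname{diag}(P\varphi_l'(y))$. By (12),
$$\varphi_l(y+\Delta)-\varphi_l(y)-\gamma_l\Delta=(\bar\gamma-\gamma_l)\Delta+Db_0+Du_0+r,$$
with $\|r\|\le C\|\Delta\|_\infty\|\Delta\|$. The first and last summands have negligible norm. By Lemma B.1(b) and (13),
$$\|Db_0\|_G\le\|H^{-1/2}DH^{-1/2}\|\,\|b_0\|_H\lesssim\sqrt{T\eta\log n}.$$
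Given $(w,\xi)$, the vector $u_0$ is centered, with covariance at most $CG$. Let $G\circ G\succeq0$ be the entrywise square of $G$. Lemma B.1(a) gives
$$\mathbb E\|Du_0\|_G^2\le C\,\mathbb E\operatorname{tr}(DGDG)=C\,\mathbb E\|P\varphi_l'(y)\|_{G\circ G}^2\le C\eta T .$$

The vector (21) is orthogonal to $\mathbf 1$. By (4) and (5), $\|\hat w_h-w-u-s\|$ is negligible. It remains to prove that $\|MQ\|$ is negligible.

Condition on $w$. Since $\mathbb E[(a_e^\top u)^2\mid w]=a_e^\top Ma_e-J_m\|Ma_e\|^2$, bounds (5)–(7) give
$$\|M\,\mathbb E[Q\mid w]\|^2\le C\sum_e\|Ma_e\|^4\le C\eta T .$$
Up to a function of $w$, the $i$-th entry of $MQ$ is $u^\top N_iu$, with $N_i$ as in Appendix D.1 for $(t,x)=(J_m,w)$. This is a quadratic form $\zeta^\top K\zeta$, where $K_{ee'}=a_e^\top MN_iMa_{e'}$. The $\zeta_e$ are independent, centered and bounded by $1$. By (5) and (15), the variance of this form is at most
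$$2\|K\|_F^2=2\operatorname{tr}\big[(MLMN_i)^2\big]\le C\operatorname{tr}(MN_iMN_i)\le C\eta G_{ii}.$$
Summing over $i$ gives $\mathbb E\|MQ\|^2\le C\eta T$. ∎

### D.5 Evaluation of the leading term

From now on, $C$ again depends only on $B$. The $o(1)$ terms may depend on $h$ and on the sequence of scores. Since $\mathbb E[z\mid w,\xi]=0$, the leading term in Lemma D.2 has second moment
$$\mathbb E\operatorname{tr}(ML_wM)+\mathbb E\|M(P\psi_m(y)+\kappa)\|^2 . \tag{22}$$
To apply Lemma D.1, we couple $w$ with independent scores.

**The coupling.** Draw $w'$ with independent entries from the centered version of $\mu$, independently of $\xi$. Cover the range of the scores by finitely many disjoint intervals whose endpoints are not atoms of this law. Take their lengths to be at most $h/(1+\sup|\psi_m'|)$.

In each interval, match as many vertices with items as possible, uniformly at random. Here a vertex belongs to the interval containing $w_i'$, and an item to the interval containing its score. Then match the leftover vertices and items uniformly at random. This construction is symmetric in the vertices. So the assignment is uniform, and the triples $(w_i,w_i',\xi_i)$ are exchangeable.

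Let $\mathbb E'$ denote expectation given $(w',\xi)$. By the law of large numbers, the conditional probability that any given vertex is left over is at most some $\varepsilon_n\le1$, where $\varepsilon_n\to0$ in probability. The vector $x=w'+h\xi$ has independent entries with law $\nu$. With $\alpha^2=h^2+\varepsilon_n$, and using (20),
$$\mathbb E'(w_i-x_i)^2\le C\alpha^2,\qquad\mathbb E\big(\psi_m(y_i)-\psi(x_i)\big)^2\le Ch^2+o(1). \tag{23}$$

Let $M'=M(J,x)$ and $\kappa'=\kappa(J,x)$. We have
$$M-M'=M\big[(J-J_m)I+L_x-L_w\big]M',\qquad M^{-1}\succeq c(JI+L).$$
By (5), (6), (20) and (23), every vector $k\perp\mathbf 1$ determined by $(w',\xi)$ satisfies
$$\mathbb E'\|(M-M')k\|_{JI+L}^2\le Ch^4\|M'k\|^2+C\alpha^2\|M'k\|_L^2\le C\alpha^2\|k\|_G^2 . \tag{24}$$

**First term of (22).** Write
$$\operatorname{tr}(ML_wM)=\sum_i\big(\ell_i^\top M\ell_i-J_m\|M\ell_i\|^2\big),$$
and likewise for $M'$, with $J$ in place of $J_m$. Both $J\|M\ell_i\|^2$ and $J\|M'\ell_i\|^2$ are at most $CG_{ii}$. Applying (24) with $k=\ell_i$, together with (20) and the Cauchy–Schwarz inequality,
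$$\big|\mathbb E\operatorname{tr}(ML_wM)-\mathbb E\operatorname{tr}(M'L_xM')\big|\le(Ch+o(1))T . \tag{25}$$

**Second term of (22).** Apply (24) with $k=a_e$, and use (23). The coefficient of $a_e$ in $\kappa-\kappa'$ has conditional second moment at most $C\alpha^2R_e^2$. By (6), (7), (23) and Lemma B.1(a),
$$\mathbb E\|\psi_m(y)+\kappa-\psi(x)-\kappa'\|_G^2\le(Ch^2+o(1))T . \tag{26}$$
By (20), the same bound holds with $\psi_m(x)$ in place of $\psi(x)$.

Now take $k=P\psi_m(x)+\kappa'$. Lemma B.1 gives $\mathbb E\|k\|_G^2\le CJT$. It also gives $\|k\|_G\lesssim\sqrt T$, with constants that depend on $h$. Hence (24) yields
$$\mathbb E\|(M-M')k\|^2\le\frac CJ\,\mathbb E\big[\alpha^2\|k\|_G^2\big]\le(Ch^2+o(1))T . \tag{27}$$
Let $q=M'(P\psi(x)+\kappa')$. By (20) and Lemma B.1(a), $\mathbb E\|M'k-q\|^2\le Ch^2T$. Combining this with (26) and (27),
$$\mathbb E\|M(P\psi_m(y)+\kappa)-q\|^2\le(Ch^2+o(1))T .$$
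Lemma D.1 gives $\mathbb E\|q\|^2\le(C+o(1))T$. Thus the second term of (22) is at most $\mathbb E\|q\|^2+(Ch+o(1))T$.

We now use (25), Lemma D.1 and Lemma D.2. Since $T_\nu=T_{\mu_h}$,
$$\mathbb E\|\hat w_h-Pw\|^2\le T_{\mu_h}+(Ch+o(1))T . \tag{28}$$

### D.6 End of the proof

Every sequence of score vectors has a subsequence whose empirical laws converge weakly. By (14), (28) and $\sup_{\mathcal M}T_\mu\ge cT$, it follows that
$$\sup_\theta\mathbb E\|\hat w_h-Pw\|^2\le(1+Ch+o(1))\sup_{\mu\in\mathcal M}T_\mu .$$
As $h$ can be arbitrarily small, this and (19) prove the first two claims.

For part (a), fix $\mu\in\mathcal M$. Coupling $\mu$ with $\mu_h$ gives
$$T_{\mu_h}\le(1+Ch)\frac{J(\mu)}{J(\mu_h)}\,T_\mu .$$
We have $J(\mu_h)\le J(\mu)$, so lower semicontinuity implies $J(\mu_h)\to J(\mu)$ as $h\to0$. The ratio $T/T_\mu$ is bounded, and (28) concludes the proof. ∎

## E Proof of Corollary 4.1

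By A3 and Corollary 3.2, $d\to\infty$ and $T\asymp n/d$. Let $x$ have independent entries with law $\mu$, and put $t=d^{1/4}$. Write $tI+L_x=D-K$, where $D$ is diagonal and $K$ has zero diagonal. The inverse $M=M(t,x)$ satisfies
$$M=D^{-1}+D^{-1}KD^{-1}+D^{-1}KMKD^{-1}.$$
Each column of $KD^{-1}$ has squared norm at most $C/d$, and $\|M\|\le1/t$. Also $\operatorname{tr}(PM)=\operatorname{tr}M-1/t$. By the law of large numbers for $D_{ii}/d$,
$$\mathbb E\operatorname{tr}(PM)=\sum_i\mathbb E\frac1{D_{ii}}+O\Big(\frac n{td}\Big)=\frac nd\big(\sigma^2(\mu)+o(1)\big).$$

Let $\lambda_l'\asymp\lambda_l$ be the eigenvalues of $L_x$, and let $J=J(\mu)$. Then
$$T_\mu-\mathbb E\operatorname{tr}(PM)=\mathbb E\sum_{l\ge2}\frac{t-J}{(J+\lambda_l')(t+\lambda_l')}.$$
For large $d$, each term lies in $[0,1/J]$. The terms with $\lambda_l>\sqrt d$ sum to at most $CtT/\sqrt d=o(n/d)$. This proves the two bounds on $T_\mu$. The bound on $N$ follows from
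$$N(1-d^{-1/2})^2\le\operatorname{tr}\big[(I-L/d)^2\big]=n/d .$$

For ring lattices, the eigenvalue estimate of Sect. 4 gives $N\le Cnd^{-5/4}=o(n/d)$. For disjoint cliques, $n/(d+1)-1$ of the eigenvalues $\lambda_2',\dots,\lambda_n'$ are zero. Each of them contributes $1/J-1/t$, so the upper bound is attained asymptotically. ∎
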